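# One Score for Many Doctors: The Cost of Sharing an Algorithm under Wasserstein Shift

Claude

*Autonomous unpublished manuscript*

## 1. Motivation and overview

### Can one algorithm replace every doctor who can be replaced?

Wang (2026) replaces a doctor when an algorithm has no higher false positive rate (FPR) and no lower true positive rate (TPR) throughout a Wasserstein ball of radius $\varepsilon$, the *budget*. The algorithm is one fixed score with a separate threshold for each doctor.

The obvious improvement is to choose the score as well. Without a shift, the Neyman–Pearson lemma says how: the likelihood ratio, with random tie-breaking, is best for all doctors at once. This paper asks how much of that conclusion survives an average budget.

> Suppose each doctor can be replaced at budget $\varepsilon$ by a classifier built for that doctor. For which factors $C$ can one score replace them all at budget $\varepsilon/C$?

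### Running example: rare values next to common ones

A test result clusters at $J$ common values. Beside each lies a rare value seen only in healthy patients. Clearing a rare value lowers the FPR, but it places a decision boundary near many sick patients.

An average budget can be spent only once, so $J$ such boundaries cost no more than one. Clearing therefore pays when all clusters are flagged, but not when only a few are. With a shared score, however, a value flagged at a strict threshold stays flagged at every looser one.

### This paper

The results are worst-case statements, with the training distribution and the doctors' rates known.

1. **One randomized score loses at most a logarithm.** With $J$ doctors, the factor $J$ suffices. For any number of doctors, $1+2\log(D/\varepsilon)$ suffices if the data have diameter at most $D$, where $D\ge\varepsilon$. Without a bound on the diameter, $2\log(1/\delta)$ suffices if each error rate may be worse by a small $\delta$ (Theorem 1).

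2. **The loss cannot be avoided.** The factor $J$ is exact, and both logarithms are asymptotically sharp within a factor of two. The examples have one recorded variable, and the doctors' own classifiers are deterministic (Theorem 2).

3. **A deterministic score can lose exponentially more.** In an example with $D/\varepsilon=O(J^5)$, one randomized score replaces all $J$ doctors. At the same budget, any deterministic score replaces at most one, even with random thresholds (Theorem 3).

### Related literature

- **Replacing doctors.** Feng, Hong, Tang & Wang (2025) and Wang (2026) take the score as given.
  → Here it is optimized, under Wang's dominance criterion.
- **One statistic for all levels.** Huber & Strassen (1973) obtain one for 2-alternating capacities. Pydi & Jog (2021) connect pointwise budgets to that theory. For those budgets, Frank & Niles-Weed (2022) find one score that serves a broad class of losses.
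  → For average budgets, the pointwise theory and Markov's inequality give an error of order $1/C$ (Section 5). Theorem 1 gives $e^{-C/2}/C$.
- **Wasserstein tests.** Xie, Gao & Xie (2021) construct the minimax test for a given weighting of the two errors.
  → The question here is whether tests for different weightings can share a score. I know of no earlier bound on the budget this costs.
- **Tools.** The proofs use Wasserstein duality (Blanchet & Murthy 2019; Gao & Kleywegt 2023) and the Hardy–Littlewood maximal inequality. They also repair crossing curves point by point, as in Chernozhukov, Fernández-Val & Galichon (2009) and Westling, van der Laan & Carone (2020).
  → The new step bounds the robustness lost in that repair by a maximal function.

## 2. The rule

### Worst-case rates

The record $X$ lies in $\mathbb R^d$, with any norm, and has a finite first moment. Its laws among healthy and sick patients are $P^0$ and $P^1$, and the prevalence is $p\in(0,1)$. Write $Pf=\int f\,dP$. A budget $\varepsilon>0$ allows every pair $(Q^0,Q^1)$ with
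$$(1-p)W_1(P^0,Q^0)+pW_1(P^1,Q^1)\le\varepsilon .$$

A *rule* is a Borel function $f:\mathbb R^d\to[0,1]$, the probability of flagging a case. With $r_0=\varepsilon/(1-p)$ and $r_1=\varepsilon/p$, its worst-case rates are
$$\overline\alpha_\varepsilon(f)=\sup_{W_1(\nu,P^0)\le r_0}\nu f,\qquad \underline\beta_\varepsilon(f)=\inf_{W_1(\nu,P^1)\le r_1}\nu f .$$

Doctor $j$ has rates $(\alpha_j,\beta_j)$, which the shift does not affect.

**Definition 1.** A rule $f$ *replaces doctor $j$ at budget $\varepsilon$ with tolerance $\delta$* if $\overline\alpha_\varepsilon(f)\le\alpha_j+\delta$ and $\underline\beta_\varepsilon(f)\ge\beta_j-\delta$. The tolerance is zero unless stated.

### What it means to share a score

**Definition 2.** Rules $f_1,\dots,f_J$ *come from one score* if
$$f_j(x)=\mathbb P\{m(x,\omega)>c_j(\omega)\}$$
for measurable $m$ and $c_j$, where $\omega$ is drawn independently of the case. The score is *deterministic* if $m$ does not depend on $\omega$. The thresholds are *fixed* if the $c_j$ do not.

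Wang's rule uses a deterministic score and fixed thresholds, so both lower bounds below apply to it.

Any ordered rules $f_1\le\dots\le f_J$ come from one score with fixed thresholds. Take $\omega$ uniform on $[0,1]$ and
$$m(x,\omega)=\tfrac1J\,\#\{j:\omega<f_j(x)\},\qquad c_j=1-j/J. \tag{1}$$

Any rules that come from one score satisfy
$$f_j(x)-f_i(x)+f_i(x')-f_j(x')\le1\qquad\text{for all }i,j,x,x'. \tag{2}$$
Indeed, for each $\omega$ one of the two flagged regions contains the other, so (2) holds for their indicators.

## 3. Guarantees

### Theorem 1: a Neyman–Pearson lemma at a reduced budget

*Suppose each of $J$ doctors is replaced at budget $\varepsilon$ by some rule. Then one randomized score with fixed thresholds replaces all of them at budget $\varepsilon/C$ with tolerance $\delta$, in each of these cases:*

*(i) $C=J$ and $\delta=0$;*

*(ii) $C=1+2\log(D/\varepsilon)$ and $\delta=0$, if the support of $X$ has diameter at most $D$ and $\varepsilon\le D<\infty$;*

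*(iii) any $C\ge1$ and $\delta=e^{-C/2}/C$.*

The factors in (ii) and (iii) do not depend on the number of doctors, the dimension or the prevalence.

## 4. What one score gives up

### Theorem 2: the factor J is exact, and the logarithm is needed

*Let $J\ge2$ and $1\le C<J$. There are finitely supported $P^0,P^1$ on $\mathbb R$ with $p=1/2$, numbers $\varepsilon,\delta>0$, and $J$ doctors such that:*

*(a) each doctor is replaced at budget $\varepsilon$ by a rule with values in $\{0,1\}$;*

*(b) no rules from one score replace all doctors at budget $\varepsilon/C$ with tolerance $\delta$.*

*If $C\ge10$ is an integer and $J=C^2$, the example can be chosen with diameter $D$ satisfying*
$$\max\{D/\varepsilon,\ 1/\delta\}\le C^{10}e^{C+17}.$$

For large $R$, take $C=\lfloor\log R-10\log\log R-17\rfloor$, so that $C^{10}e^{C+17}\le R$. Theorems 1 and 2 then give:

| Setting | Factor that always suffices | Factor that can fail |
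|---|---|---|
| $J$ doctors, no tolerance | $J$ | every $C<J$ |
| $D/\varepsilon\le R$, no tolerance | $1+2\log R$ | $\log R-10\log\log R-18$ |
| tolerance $1/R$ | $2\log R$ | $\log R-10\log\log R-18$ |

### Corollary 1: longer histories do not remove the loss

Wang's test requires posterior probability at least $\tau\in(0,1)$ that a threshold dominates the doctor throughout the ball. It uses Beta posteriors for the doctor's rates.

*In the examples of Theorem 2, give the doctors true rates $(\alpha_j+\delta/2,\ \beta_j-\delta/2)$ and apply the test with population worst-case rates. With probability tending to one as all histories grow:*

- *each doctor's own classifier passes at budget $\varepsilon$;*
- *every single score, even one chosen after seeing the histories, fails for some doctor at budget $\varepsilon/C$.*

### Theorem 3: a deterministic score may serve only one doctor

*For every $J\ge2$ there are finitely supported $P^0,P^1$ on $[0,J+1]$ and $J$ doctors, with $p=1/21$, $\varepsilon=1/(126000J^4)$ and $\delta=1/(120000J^4)$, such that:*

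*(a) each doctor is replaced at budget $\varepsilon$ by a separate deterministic score with a random threshold;*

*(b) one randomized score replaces all of them at budget $\varepsilon$;*

*(c) for every $C\ge1$, any one deterministic score, with random thresholds allowed, replaces fewer than $2C$ doctors at budget $\varepsilon/C$ with tolerance $\delta$.*

Replacing everyone with a deterministic score thus requires $C>J/2$. This is of order $(D/\varepsilon)^{1/5}$ and of order $\delta^{-1/4}$, so the logarithms in Theorem 1 depend on randomizing the score itself.

## 5. Pointwise budgets

A pointwise budget $\rho$ lets each case move a distance of at most $\rho$. The next statement is known in substance from the Huber–Strassen theory and is included for comparison.

### Proposition 1: sharing a score costs no pointwise budget

*If each doctor is replaced by some rule at pointwise budget $\rho$, then for every $\delta>0$ one randomized score replaces them all at the same pointwise budget with tolerance $\delta$.*

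The pointwise set with $\rho=\varepsilon$ lies inside the average ball of radius $\varepsilon$. Under an average budget $\varepsilon/C$, at most a share $1/(C\min\{p,1-p\})$ of either class moves farther than $\varepsilon$. Proposition 1 therefore yields a tolerance of order $1/C$ for average budgets. Theorem 1(iii) makes the tolerance exponentially small, and Theorem 2 rules out faster than exponential decay.

## 6. Conclusion

### Summary

Under an average budget there may be no best score for a group of doctors. Sharing a randomized score costs, in the worst case, exactly a factor $J$ of the budget, or a factor of order $\log(D/\varepsilon)$ when $J$ is unrestricted.

I have not determined the leading constant of the logarithm, which lies between 1 and 2, or the exact rate for deterministic scores. The examples are constructed and their gaps in error rates are small, so they do not measure the loss in clinical data.

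### Guidance for practice

- Under an average budget, a doctor retained with one score may be replaceable with another, however the first was chosen.
- If a score must be shared, randomizing the ranking of cases can achieve much more than randomizing the thresholds.

## Backup: proofs

### Backup: Lemma 1, certificates for the worst-case rates

A *certificate* consists of functions $0\le l\le u\le1$ and numbers $\lambda,\mu\ge0$ such that $u$ is $\lambda$-Lipschitz and $l$ is $\mu$-Lipschitz. Its rates are
$$A_\varepsilon=P^0u+\lambda r_0,\qquad B_\varepsilon=P^1l-\mu r_1 .$$
Every rule $f$ with $l\le f\le u$ has $\overline\alpha_\varepsilon(f)\le A_\varepsilon$ and $\underline\beta_\varepsilon(f)\ge B_\varepsilon$.

The converse is standard duality. The concavity argument below follows Zhang, Yang & Gao (2025).

**Lemma 1.** *Every rule $f$ has a certificate with $A_\varepsilon\le\overline\alpha_\varepsilon(f)$ and $B_\varepsilon\ge\underline\beta_\varepsilon(f)$.*

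*Proof.* The function $F(s)=\sup\{\nu f:W_1(\nu,P^0)\le s\}$ is bounded, concave and nondecreasing. Let $\lambda\ge0$ be a supergradient at $r_0$ and put $u(x)=\sup_y\{f(y)-\lambda\|x-y\|\}$. Then $u$ is $\lambda$-Lipschitz and $f\le u\le1$.

Fix $\xi>0$ and partition $\mathbb R^d$ into countably many Borel cells of diameter at most $\xi$. Pick a point in each cell. Let $T$ send the cell to a $y$ that attains the supremum at that point within $\xi$, using the same $y$ for all cells if $\lambda=0$. Then
$$f(Tx)-\lambda\|Tx-x\|\ge u(x)-(1+2\lambda)\xi .$$
The cost $s=\int\|Tx-x\|\,dP^0$ is finite, by this inequality if $\lambda>0$ and by the first moment otherwise. Hence
$$P^0u-(1+2\lambda)\xi\le F(s)-\lambda s\le F(r_0)-\lambda r_0 .$$
Let $\xi\to0$. The same argument for $1-f$ and $P^1$ gives $1-l$ and $\mu$. ∎

### Backup: Lemma 2, a finite menu

Let $\mathbf 0$ and $\mathbf 1$ be the constant certificates with $\lambda=\mu=0$ and rates $(0,0)$ and $(1,1)$. Let $D\le\infty$ bound the diameter of the support $S$ of $X$.

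**Lemma 2.** *Under the hypothesis of Theorem 1, there is a finite menu of certificates, including $\mathbf 0$ and $\mathbf 1$, such that:*

*(a) for every $j$ and all $a,b>0$, some item has $bB_\varepsilon-aA_\varepsilon\ge b\beta_j-a\alpha_j$;*

*(b) every item other than $\mathbf 0$ and $\mathbf 1$ has $\lambda r_0,\ \mu r_1\in[\varepsilon/D,1]$.*

*Proof.* For (a), it suffices to dominate each doctor by a convex combination of the items' rates. Lemma 1 gives a certificate whose rates $(A,B)$ dominate doctor $j$. Put $s=\inf_Su$ and $t=\sup_Sl$.

If $t\le s$, then $B\le s\le A$, and a mixture of $\mathbf 0$ and $\mathbf 1$ suffices.

Otherwise, let $\chi(y)$ be $(y-s)/(t-s)$ truncated to $[0,1]$. Define a new certificate, with rates $(A',B')$, by
$$u'=\chi\circ u,\qquad l'=\chi\circ l,\qquad \lambda'=\frac{\lambda}{t-s},\qquad \mu'=\frac{\mu}{t-s}.$$
On $S$ we have $u\ge s+(t-s)u'$ and $l\le s+(t-s)l'$. Thus $A\ge s+(t-s)A'$ and $B\le s+(t-s)B'$. The mixture of $\mathbf 1$, the new certificate and $\mathbf 0$, with weights $s$, $t-s$ and $1-t$, dominates the doctor.

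Since $l\le u$, both functions oscillate by at least $t-s$ on $S$. So $\lambda',\mu'\ge1/D$, and $r_0,r_1\ge\varepsilon$ gives the lower bounds in (b). If $\lambda'r_0>1$, the new certificate is dominated by $\mathbf 1$. If $\mu'r_1>1$, it is dominated by $\mathbf 0$. In all other cases, add it to the menu. ∎

### Backup: Lemma 3, isotonic regression and the maximal function

For positive weights $a_1,\dots,a_n$, let $\mathrm{Av}^a_{s,t}(y)$ be the $a$-weighted mean of $y_s,\dots,y_t$. Define
$$(I^ay)_j=\min_{t\ge j}\max_{s\le j}\mathrm{Av}^a_{s,t}(y),\qquad (M^ay)_j=\max_{s\le j\le t}\mathrm{Av}^a_{s,t}(y).$$
The first is weighted isotonic regression. It is nondecreasing in $j$ and satisfies
$$\sum_{i\le k}a_i(I^ay)_i\le\sum_{i\le k}a_iy_i, \tag{3}$$
with equality if $k=n$ or $(I^ay)_k<(I^ay)_{k+1}$ (Robertson, Wright & Dykstra 1988, Chapter 1).

**Lemma 3.**

*(a) $I^a$ preserves the coordinatewise order, and $|I^ay-I^ay'|\le M^a|y-y'|$.*

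*(b) If $b$ is positive and $b_i/a_i$ is nondecreasing in $i$, then $I^by\le I^ay$.*

*(c) For $z\in[0,1]^n$ and $0<\zeta\le1$,*
$$\sum_ja_j(M^az)_j\le\min\Big\{n\sum_ja_jz_j,\ \ \zeta\sum_ja_j+2\log(1/\zeta)\sum_ja_jz_j\Big\}.$$

*Proof.* Part (a) follows directly from the min–max formula.

For (b), let $c=(I^ay)_j$ and let $k\ge j$ be the last index with this value. By (3),
$$T_s:=\sum_{i=s}^ka_i(y_i-c)\le0\qquad\text{for every }s\le k.$$
With $\kappa_i=b_i/a_i$, summation by parts gives
$$\sum_{i=s}^kb_i(y_i-c)=\kappa_sT_s+\sum_{i=s+1}^k(\kappa_i-\kappa_{i-1})T_i\le0 .$$
So $(I^by)_j\le\max_{s\le j}\mathrm{Av}^b_{s,k}(y)\le c$.

For (c), the first bound follows from $a_j(M^az)_j\le\sum_ia_iz_i$. The second is the Hardy–Littlewood argument. The set $\{M^az>v\}$ is the union of the intervals with mean above $v$. A minimal subcover contains each index at most twice, so this set has weight at most $2\sum_ia_iz_i/v$. Integrate this bound over $v\in[\zeta,1]$, and use the total weight for $v<\zeta$. ∎

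### Backup: Theorem 1, the four steps

**Step 1: reduce to weighted welfare.** Order the doctors so that $\alpha_1\le\dots\le\alpha_J$. Consider all lists of $J$ certificates with $u_1\le\dots\le u_J$ and $\lambda_j,\mu_j\le1/\varepsilon$. Their rates at budget $\varepsilon/C$ form a convex set $\mathcal K\subset\mathbb R^{2J}$. It is compact by Arzelà–Ascoli and dominated convergence.

By (1), applied to the $u_j$, it suffices to find a point of $\mathcal K$ with $A_j\le\alpha_j+\delta$ and $B_j\ge\beta_j-\delta$ for all $j$. If there were none, strict separation would give nonnegative weights violating
$$\max_{\mathcal K}\sum_j(b_jB_j-a_jA_j)\ \ge\ \sum_j(b_j\beta_j-a_j\alpha_j)-\delta\sum_j(a_j+b_j). \tag{4}$$
Both sides are continuous in the weights, so it is enough to prove (4) for positive weights.

**Step 2: make the weight ratios monotone.** We merge consecutive doctors into groups. A group carries its members' summed weights $(a,b)$ and the rates $(\alpha,\beta)$ of one member, its representative. Its *target* is $b\beta-a\alpha$. Start from singletons.

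Suppose a group and the next one, marked by primes, have $b/a>b'/a'$. We know that $\alpha\le\alpha'$. Merge them as follows.

- If $b(\beta'-\beta)\ge a(\alpha'-\alpha)$, keep the second representative.
- Otherwise $\beta'-\beta<(a/b)(\alpha'-\alpha)\le(a'/b')(\alpha'-\alpha)$, and we keep the first.

In both cases the total target does not fall. Repeat until $b/a$ is nondecreasing across groups. All members of a group will receive the same certificate.

**Step 3: order the certificates.** Give each group a menu item that maximizes $bB_\varepsilon-aA_\varepsilon$. By Lemma 2(a), it meets the group's target.

All items have $A_\varepsilon\ge0$ and $B_\varepsilon\le1$. So if $\mathbf 0$ is optimal for a group, it is optimal for all earlier groups, and if $\mathbf 1$ is optimal, it is optimal for all later groups. We may therefore assign $\mathbf 0$ to an initial segment, $\mathbf 1$ to a final segment, and other items to the $n\le J$ groups between them. If $n=0$, then (4) already holds.

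Index the middle groups by $1,\dots,n$ and define, at every $x$,
$$\tilde u(x)=I^a\big(u_1(x),\dots,u_n(x)\big),\qquad \tilde l(x)=I^b\big(l_1(x),\dots,l_n(x)\big).$$
By Lemma 3(a) and (b),
$$0\le\tilde l=I^bl\le I^bu\le I^au=\tilde u\le1 .$$
By Lemma 3(a), these are certificates with constants $M^a\lambda$ and $M^b\mu$, which are at most $1/\varepsilon$. The $\tilde u_j$ are ordered. Together with the two constant segments, they give a point of $\mathcal K$.

By (3), $\sum_ja_j\tilde u_j=\sum_ja_ju_j$ and $\sum_jb_j\tilde l_j=\sum_jb_jl_j$ at every $x$. Weighted welfare under the training distribution is therefore unchanged.

**Step 4: compare the budget terms.** Put $z_j=\lambda_jr_0\in[\varepsilon/D,1]$. Inequality (4) follows from
$$\frac1C\sum_ja_j(M^az)_j\le\sum_ja_jz_j+\delta\sum_ja_j$$
and its counterpart for $b_j$ and $\mu_jr_1$. Lemma 3(c) gives both.

- For (i), use its first bound and $n\le J$.
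- For (ii), take $\zeta=\varepsilon/D$, so that $\zeta\sum_ja_j\le\sum_ja_jz_j$.
- For (iii), take $\zeta=e^{-C/2}$. ∎

### Backup: Theorem 2, the example and the recursion

**The distribution.** Fix $0<\theta\le1/10$ and $L\ge1$. Set
$$\gamma=\frac{\theta}{J^2},\qquad r=\frac\gamma4,\qquad w=\frac{(1+5\theta)r}{J},\qquad\varepsilon=\frac{\theta^2r}{2},$$
so that $r_0=r_1=\theta^2r$. Let $x_i=(2L+1)i$ for $1\le i\le J+1$, and $x_i'=x_i+1$ for $1\le i\le J$. For $i\le J$, put
$$P^1(x_i)=\frac{\theta^2}{J},\qquad P^0(x_i)=\frac1J-w+\gamma(J+1-2i),\qquad P^0(x_i')=w .$$
Put $P^1(x_{J+1})=1-\theta^2$. Since $w\le\gamma$, these masses are positive, and each class sums to one.

Define
$$k_j=1-Jw+J\gamma(J+2-2j)\in[1-\theta,1+\theta],\qquad V_j(f)=k_j\theta^{-2}P^1f-P^0f .$$
In $V_j(f)$, the coefficient of $f(x_i)$ is $\gamma\{2(i-j)+1\}$ for $i\le J$. That of $f(x_i')$ is $-w$, and that of $f(x_{J+1})$ is positive.

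**The doctors.** Let $h_j=\mathbb I\{x>x_j-L\}$. Every support point is at distance at least $L$ from this cutoff. So for $j\ge2$, the rule $h_j$ replaces the doctor with rates
$$\alpha_j=P^0h_j+\theta^2r/L,\qquad\beta_j=P^1h_j-\theta^2r/L .$$

Doctor 1's rule flags every point farther than $\theta$ from all the $x_i'$. An unflagged healthy case must move at least $\theta$ to be flagged. A sick case must move at least $1-\theta$ to be missed. This rule replaces the doctor with rates
$$\alpha_1=1-Jw+\theta r,\qquad\beta_1=1-\frac{\theta^2r}{1-\theta}.$$
This proves (a).

Since $V_1(h_1)=k_1\theta^{-2}-1$ and $k_1/(1-\theta)\le1+3\theta$, for every $j$ we have
$$k_j\theta^{-2}\beta_j-\alpha_j\ \ge\ V_j(h_j)-3r/L+\theta r\,\mathbb I\{j=1\}. \tag{5}$$

**One shift for each doctor.** Suppose $f_1,\dots,f_J$ come from one score and replace the doctors at budget $\varepsilon/C$ with tolerance $\delta$. Put
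$$\sigma=3\Big(\frac\delta{\theta^2}+\frac rL\Big),\qquad E_j=\sum_{i\le J}|f_j(x_i)-h_j(x_i)|,\qquad v_j=1-f_j(x_j')+E_j\ge0 .$$
The budget allows sick mass $\theta^2r/C\le P^1(x_j)$ to move from $x_j$ to $x_j'$. Dominance under this shift and (5) give
$$V_j(f_j)-V_j(h_j)-\frac{k_jr}{C}\{f_j(x_j)-f_j(x_j')\}\ \ge\ -\sigma+\theta r\,\mathbb I\{j=1\}. \tag{6}$$

We bound the terms on the left. First,
$$f_j(x_j)-f_j(x_j')\ge v_j-2E_j .$$
Second, the coefficients of $V_j$ give
$$V_j(f_j)-V_j(h_j)\le-\gamma E_j+w\sum_{i=j}^J\{1-f_j(x_i')\}.$$
Third, for $i>j$, apply (2) at $x_j$ and $x_i'$. Since $f_j(x_j)\ge1-E_j$ and $f_i(x_j)\le E_i$,
$$1-f_j(x_i')\le v_i+E_j .$$
This last bound also holds for $i=j$. It is the only use of the shared score.

**The recursion.** Let $T_j=\sigma+w\sum_{i=j}^Jv_i$, so that $T_{J+1}=\sigma$. Substituting the three bounds into (6),
$$\frac{k_jr}{C}\,v_j+\Big(\gamma-Jw-\frac{2k_jr}{C}\Big)E_j\ \le\ T_j-\theta r\,\mathbb I\{j=1\}.$$
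The coefficient of $E_j$ is at least $4r-1.5r-2.2r>0$. Hence $T_1\ge\theta r$. Also, since $(1+5\theta)/(1-\theta)\le1+7\theta$,
$$T_j-T_{j+1}=wv_j\le qT_j,\qquad q:=(1+7\theta)\,C/J .$$
If $q<1$, iteration gives $\sigma\ge(1-q)^JT_1$, and therefore
$$\frac{\delta}{\theta^2r}+\frac1L\ \ge\ \frac\theta3\,(1-q)^J. \tag{7}$$

**The parameters.** Take $\delta=\theta^2r/L$, so that the left side of (7) is $2/L$. If $C<J$, choose $\theta$ small enough that $q<1$, and then $L$ large enough that (7) fails. This proves (b).

For an integer $C\ge10$ and $J=C^2$, take $\theta=1/C$. Then $q=(C+7)/C^2\le0.17$ and
$$-J\log(1-q)\le\frac{Jq}{1-q}=C+7+\frac{(1+7/C)^2}{1-q}<C+11 .$$
So (7) fails for $L=7Ce^{C+11}$. Here $r=1/(4C^5)$ and $D\le3JL$, which give
$$1/\delta=28\,C^8e^{C+11},\qquad D/\varepsilon\le168\,C^{10}e^{C+11}.$$
Both are at most $C^{10}e^{C+17}$. ∎

### Backup: Corollary 1

The Beta posteriors concentrate at the true rates. With probability tending to one, each puts mass above $\max\{\tau,1-\tau\}$ on the box
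$$[\alpha_j,\alpha_j+\delta]\times[\beta_j-\delta,\beta_j].$$
The doctor's own classifier dominates the whole box at budget $\varepsilon$, so it passes.

A threshold that passes at budget $\varepsilon/C$ must dominate some point of the box, so it replaces $(\alpha_j,\beta_j)$ with tolerance $\delta$. By Theorem 2(b), no score does this for all $j$. ∎

### Backup: Theorem 3, the doctors must divide one interval

**The distribution.** Set $\gamma=1/(200J^4)$, $r=\gamma/30$ and $K=10J$. Then $r_1=r$ and $r_0=\delta=r/20$. Place the mass as follows.

- Each interior grid point $i/K$, $0<i<K$, has mass $Jr$ in each class. Their total is $b\le10J^2r<1/4$.
- The point $0$ has healthy mass $1/2-b$, and the point $1$ has sick mass $1/2-b$.
- For $1\le i\le J$, the point $z_i=1+i$ has sick mass $1/(2J)$ and healthy mass $1/(2J)+\gamma(2i-J-1)$.

**The doctors.** The rule $\varphi_j(x)=(\min\{1,\,x,\,j+1-x\})_+$ is 1-Lipschitz. It therefore replaces the doctor with rates
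$$\alpha_j=P^0\varphi_j+r/20,\qquad\beta_j=P^1\varphi_j-r .$$
It is obtained from the score $\varphi_j$ and a uniform threshold, which proves (a). The rules are ordered in $j$, so (1) proves (b).

**A replacement must resemble $\varphi_j$.** Let
$$k_j=1+2J\gamma(2j-J-2),\qquad V_j(f)=k_jP^1f-P^0f .$$
Then $|k_j-1|\le1/(100J^2)$, so the absolute coefficients of $V_j$ at the interior grid points sum to at most $r/10$. The coefficient at $z_i$ is $\gamma\{2(j-i)-1\}$. On $Z=\{0,1,z_1,\dots,z_J\}$, all coefficients have absolute value at least $\gamma$, and $\varphi_j$ is the indicator of the positive ones.

Suppose $f_j$ replaces doctor $j$ at budget $\varepsilon/C$ with tolerance $\delta$. Put
$$E_j=\sum_{x\in Z}|f_j(x)-\varphi_j(x)|,\qquad\Delta_j=P^1f_j-\underline\beta_{\varepsilon/C}(f_j)\ge0 .$$
The coefficients give $V_j(f_j)\le V_j(\varphi_j)+r/10-\gamma E_j$. Dominance gives
$$V_j(f_j)-k_j\Delta_j\ge k_j(\beta_j-\delta)-(\alpha_j+\delta)\ge V_j(\varphi_j)-1.2\,r .$$
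Hence
$$k_j\Delta_j+\gamma E_j\le1.3\,r,\qquad\text{and so}\quad E_j<0.05. \tag{8}$$

**Only one doctor can randomize substantially at each point.** Suppose a deterministic score $m$ replaces $N\ge1$ doctors. Each $f_j$ is a nondecreasing function of $m$. If $j<j'$ are both replaced, then (8) gives $f_j(z_j)<0.05$ and $f_{j'}(z_j)>0.95$.

Comparing $m(x)$ with $m(z_j)$ shows that every $x$ has $f_j(x)<0.05$ or $f_{j'}(x)>0.95$. The $N$ sets $\{0.05\le f_j\le0.95\}$ are therefore disjoint. Fix a replaced doctor $j$ whose set contains at most $K/N$ interior grid points.

By (8), $f_j(0)<0.05$ and $f_j(1)>0.95$. On the grid $\{0,1/K,\dots,1\}$, let $x$ be the first point with $f_j>0.95$, and $x'$ the last earlier point with $f_j<0.05$. Then
$$x-x'\le1/N+1/K\le1.1/N .$$
Move sick mass $rN/(1.1C)$ from $x$ to $x'$. This is at most $Jr$, so it is available, and it costs at most $r/C$. Thus $\Delta_j\ge0.9\,rN/(1.1C)$. With $k_j\ge0.99$, (8) gives $0.81N\le1.3C$, so $N<2C$. ∎

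### Backup: Proposition 1

Let $f^+(x)$ and $f^-(x)$ be the supremum and infimum of a rule $f$ over the closed ball of radius $\rho$ around $x$. They are universally measurable, and the pointwise worst-case rates are $P^0f^+$ and $P^1f^-$ (Frank & Niles-Weed 2022, Section 3).

Let $\mathcal K$ be the closure of the convex set of vectors in $[0,1]^{2J}$ that are dominated by the worst-case rates of ordered rules. It suffices to prove (4) for this set with $\delta=0$.

Merge the doctors as in Step 2. Let $f$ be the vector of the representatives' own rules, and put $g=I^af$. By Lemma 3,
$$g^+\le I^a(f^+),\qquad g^-\ge I^a(f^-)\ge I^b(f^-).$$
By (3), $\sum_ja_jg_j^+\le\sum_ja_jf_j^+$ and $\sum_jb_jg_j^-\ge\sum_jb_jf_j^-$. Integrating gives (4). ∎
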